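# How Many Spectral Lines Does It Take to Replace Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinusoids are an attractive substitute for noise when a safety-critical system has to be identified. Classical theory tells us how many spectral lines make the information matrix nonsingular. We ask how many make it as good as the information matrix of noise, when the lines are chosen before the plant is known. For plants with $m$ inputs, at most $n$ states and poles in a compact subset $K$ of the unit disc, we prove a sharp threshold at $\Lambda mn$ lines. The constant $\Lambda$ is the integral of an envelope of Poisson kernels. It depends on $K$ and the permitted frequency band, but not on the shape of the noise spectrum. Above the threshold, one deterministic input reproduces the information matrix of noise on every plant, with exponentially small relative error. Below it, every input is exponentially less informative than noise on some plant. We locate the transition to within $\tilde O(n^{1/3})$ lines per input and determine the exact exponent of the loss below it. For one input, white noise and poles of modulus at most $\rho$, the best choice of the classical $n+1$ lines retains a fraction $\left(\frac{1-\rho}{1+\rho}\right)^{2n+o(n)}$ of the information in the worst case.

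## 1. Introduction

An autonomous system that learns its own dynamics must be excited, and the excitation is itself a source of risk. Noise is informative about every controllable plant, but it strains actuators and reaches frequencies at which the model is unreliable. Sarker, Fisher, Gaudio and Annaswamy [1] therefore proposed to replace it by a few sinusoids in a permitted band. For $n$ states and $m$ inputs, their algorithm uses $\lceil (n+m)/2\rceil$ sinusoids. Without unmodeled dynamics, their estimation error after $T$ steps is $\tilde O(\|\bar\Phi^{-1}\|/\sqrt T)$, where the expected information matrix $\bar\Phi$ collects the responses to the spectral lines.

This rate matches that of noise as a function of $T$, and [1] suggests tuning the lines to make $\|\bar\Phi^{-1}\|$ small. However, $\bar\Phi$ depends on the plant that is being identified, whereas noise needs no tuning. A true substitute for noise has to work for all plausible plants at once.

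This paper determines how many lines such a substitute needs. The answer is sensitive to what is known about the poles. Replacing white noise takes about $2.7$ lines per state and input if the poles lie in $[0,0.99]$. It takes at least $100$ if they are only known to have modulus at most $0.99$.

## 2. Problem Formulation

As in [1], consider
$$x_{k+1}=Ax_k+Bu_k+w_k+\eta_k,\qquad \phi_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad H(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I_m\end{bmatrix},\tag{1}$$
with process noise $\eta_k$ and unmodeled dynamics $w_k$. To keep $w_k$ small, the input is confined to a band
$$\mathcal F=\{\theta\in(-\pi,\pi]:\cos\theta\in[\beta_0-\beta_1,\beta_0+\beta_1]\},$$
where $\beta_1>0$ and the interval lies in $[-1,1]$. This covers the full band and every low-pass or band-pass constraint.

The prior knowledge is a pole region $K$. Let $\mathcal S_n$ be the set of real controllable pairs $(A,B)$ with $m$ inputs, at most $n$ states and all eigenvalues in $K$.

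The benchmark is noise whose $m$ channels are independent and have spectral measure $\nu$ on $\mathcal F$. It contributes to the second moment of $\phi_k$ the positive definite matrix
$$\Gamma_\nu=\int H(e^{j\theta})H(e^{j\theta})^*\,d\nu(\theta).$$
White noise is the case $\mathcal F=(-\pi,\pi]$, $d\nu=d\theta/2\pi$.

An *input with $N$ lines* is a real signal
$$u_k=\sum_{i=1}^N\bar u_ie^{j\theta_ik},\qquad \bar u_i\in\mathbb C^m\setminus\{0\},\qquad \sum_i\|\bar u_i\|^2\le m,$$
with distinct $\theta_i\in\mathcal F$. A sinusoid thus counts as two lines, and the power is at most that of the benchmark. The expected information matrix $\bar\Phi$ has columns $H(e^{j\theta_i})\bar u_i$. In steady state the input contributes $\bar\Phi\bar\Phi^*$ to the second moment of $\phi_k$.

**Definition 1 (Efficiency).** The efficiency $E_n(u)$ is the largest $E$ such that $\bar\Phi\bar\Phi^*\succeq E\,\Gamma_\nu$ for every plant in $\mathcal S_n$. We write $N_n(E)$ for the least number of lines of an input with efficiency at least $E$.

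Comparing the traces of the input blocks gives $E_n(u)\le1$. The definition does not depend on the state coordinates. For white noise we may use *input-normal* coordinates, in which $AA^\top+BB^\top=I$ and $\Gamma_\nu=I$. Then $E_n(u)$ is the worst value of $\lambda_{\min}(\bar\Phi\bar\Phi^*)$, which for square $\bar\Phi$ is the quantity $\|\bar\Phi^{-1}\|^{-2}$ of [1].

**Related Work.** Rank conditions for excitation go back to Boyd and Sastry [2] and Willems et al. [3]. Shakouri, van Waarde and Camlibel characterize the inputs that give full rank on every controllable plant [4], and study universal inputs under prior knowledge and noise [5]. Quantitative excitation bounds appear in [6]. For the different problem of shortest experiments, Peregudin and Dinh [7] find a loss governed by a power of the stability gap. The exponential hardness in [8] comes from weak controllability, whereas our hard plants can be taken to have controllability Gramian $I$.

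For a *known* plant, it is classical that a few sinusoids reproduce the information matrix of any spectrum [9]. Wagenmaker and Jamieson [10] tune periodic inputs to a running estimate. For an unknown plant, Rojas et al. [11, 12] develop robust input design and advocate band-limited $1/f$ noise. Braess and Dette [13] show that maximin designs need more support points as the uncertainty grows. To our knowledge, no earlier work determines the number of lines needed as the order grows.

Mathematically, our question is one of universal sampling discretization [14] for rational functions with free poles. For a single function space, Landau [15] gives necessary sampling densities, and [16, 17] quantify the growth of undersampled polynomials. Here one node set must serve a continuum of spaces, and we optimize over that set. We borrow Gauss rules for modified weights [18], approximation with varying weights [19], Fekete points, and Hermite's interpolation remainder. The constant $\Lambda$ has the form of Shtarkov's integral in universal coding [20]. The scale $n^{1/3}$ also appears in the Fourier coefficients of powers of a Blaschke factor [21].

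### 2.1 Summary of Results

- We prove that noise can be replaced by $\Lambda mn$ lines and no fewer, up to $\tilde O(n^{1/3})$ lines per input (Section 4, Theorem 1).
- We show that all efficient inputs of nearly minimal size have the same limiting distribution of frequencies. For real poles, this gives logarithmic spacing (Section 4, Theorem 2).
- We find the exact exponential loss below the threshold, including at the number of lines used in [1] (Section 4.1, Theorem 3 and Corollary 1).
- We give the consequences for parameter estimation with process noise (Section 5, Theorem 4).

The following assumption holds throughout.

**Assumption 1.** The set $K$ is a nonempty compact subset of the open unit disc, closed under conjugation. The probability measure $\nu$ has an even density on $\mathcal F$, bounded below by some $\nu_0>0$. Also, $n\ge2$.

Section 3 translates the problem into one about rational functions. Sections 4 and 5 state the results, and the Appendix proves them.

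**Notation.** A star denotes the complex conjugate or the adjoint. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on $(K,\mathcal F,\nu_0)$. For a $2\pi$-periodic function $g$, we write $\langle g\rangle$ for its mean. The operator $\mathcal D$ multiplies the $k$th Fourier coefficient by $|k|$. It is symmetric, and $\langle\mathcal Dg\rangle=0$.

## 3. Preliminaries

### 3.1 Plants as Rational Functions

A *test function* is a row vector $f=P/\chi$. Here $\chi$ is a real monic polynomial of degree $r\le n$ with roots in $K$, and $P$ is a row of $m$ complex polynomials of degree at most $r$. We call $f$ real if $P$ has real coefficients. Put
$$\|f\|_u^2=\sum_i|f(e^{j\theta_i})\bar u_i|^2,\qquad \|f\|_\nu^2=\int\|f(e^{j\theta})\|^2d\nu.$$

**Lemma 1.** The following are equivalent:

1. $\bar\Phi\bar\Phi^*\succeq E\,\Gamma_\nu$ for every plant in $\mathcal S_n$.
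2. $\|f\|_u^2\ge E\|f\|_\nu^2$ for every real test function.
3. $\|f\|_u^2\ge E\|f\|_\nu^2$ for every test function.

The same holds with the inequalities reversed.

### 3.2 The Frequency Density of a Pole

Parametrize the band by the angle $t\in[0,\pi]$ with $\cos\theta=\beta_0+\beta_1\cos t$, and regard $\nu$ also as a measure in $t$. On the full band, $t=|\theta|$. For $a\in K$ define
$$L_a(t)=\log\left|1-2a(\beta_0+\beta_1\cos t)+a^2\right|.$$
If $\chi$ is real and monic with roots $a_1,\dots,a_r$, then
$$|\chi(e^{j\theta})|^2=\exp\sum_{l=1}^rL_{a_l}(t).\tag{2}$$

The expression inside the modulus in $L_a$ is affine in $\cos t$ and never vanishes. It is therefore a multiple of $1-2\tilde a\cos t+\tilde a^2$ for a unique $\tilde a$ with $|\tilde a|<1$. The map $a\mapsto\tilde a$ is continuous, and it is the identity on the full band. Expanding the logarithm gives
$$L_a(t)=\text{const}-2\sum_{k\ge1}\frac{\Re(\tilde a^k)}{k}\cos kt.\tag{3}$$
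With the Poisson kernel $\Pi_b(t)=(1-|b|^2)/|e^{jt}-b|^2$, it follows that
$$p_a:=1-\mathcal DL_a=\tfrac12\left(\Pi_{\tilde a}+\Pi_{\tilde a^*}\right)>0,\qquad\langle p_a\rangle=1.\tag{4}$$
The function $p_a$ will turn out to be the density of lines that one pole at $a$ requires.

## 4. A Sharp Threshold for Spectral Lines

**Definition 2 (Line Budget).** The envelope and the line budget of $K$ are
$$p_K(t)=\max_{a\in K}p_a(t),\qquad \Lambda=\frac1\pi\int_0^\pi p_K(t)\,dt.$$

We have $\Lambda\ge1$, with equality only when $K$ is one real point or one conjugate pair.

**Theorem 1.** There are constants $c,C$ such that the following holds for all $m\ge1$, $n\ge2$ and $1\le s\le n$.

(a) If $\varepsilon:=C\sqrt n\exp(-cs^{3/2}/\sqrt n)\le1$, then some input with at most $m(\Lambda n+s)$ lines satisfies
$$(1-\varepsilon)\Gamma_\nu\preceq\bar\Phi\bar\Phi^*\preceq(1+\varepsilon)\Gamma_\nu\qquad\text{for every plant in }\mathcal S_n.$$

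(b) Every input with at most $m(\Lambda n-s)$ lines satisfies
$$E_n(u)\le mn\exp(-cs^{3/2}/\sqrt n).$$

When $s$ is a fixed fraction of $n$, both bounds are exponentially small in $n$. For fixed $m$ and fixed $E\in(0,1)$, the theorem gives
$$N_n(E)=\Lambda mn+O\left(n^{1/3}\log^{2/3}n\right).$$
The input in (a) is constructive. Its frequencies and powers come from a single Gauss quadrature rule, described in Appendix D.

The placement of the lines is also forced. Let $t_i$ be the band angle of $\theta_i$, and let
$$\lambda_u=\frac1{2m}\sum_{i=1}^N(\delta_{t_i}+\delta_{-t_i}).$$

**Theorem 2.** Fix $m$. Suppose the inputs $u^{(n)}$ have at most $(\Lambda+o(1))mn$ lines and $E_n(u^{(n)})=e^{-o(n)}$. Then $\lambda_{u^{(n)}}/n$ converges weakly to $p_K(t)\,dt/2\pi$.

**Example 1 (Real Poles).** Take the full band and $K=[a_0,a_1]$. With $\tau=\log\tan(t/2)$ and $\tau_a=\log\frac{1-a}{1+a}$, we have $p_a\,dt=\operatorname{sech}(\tau-\tau_a)\,d\tau$. In the variable $\tau$, the envelope equals $1$ between $\tau_{a_1}$ and $\tau_{a_0}$, and its two tails have total mass $\pi$. Hence
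$$\Lambda=1+\frac1\pi\log\frac{(1+a_1)(1-a_0)}{(1-a_1)(1+a_0)}.$$
Between the extreme corner frequencies, the lines must be asymptotically uniform in $\log\tan(\theta/2)$. This is the logarithmic spacing used in practice.

**Example 2 (Resonant Poles).** Take the full band and $K=\{|a|\le\rho\}$. Then
$$\frac1{1-\rho}\le\Lambda\le\frac{1+\rho}{1-\rho}.$$
The upper bound is the maximum of the Poisson kernel. For the lower bound, the choice $a=\rho e^{jt}$ gives $p_K(t)\ge\frac12\left(\frac{1+\rho}{1-\rho}+\Pi_\rho(2t)\right)$.

**Example 3 (Low-Pass Excitation).** Take $\mathcal F=[-\theta_0,\theta_0]$ and $K=[0,\rho]$. Evaluating the definition of $\tilde a$ at $t=0$ and $t=\pi$ gives $\frac{1+\tilde a}{1-\tilde a}=\frac{|e^{j\theta_0}-a|}{1-a}$, which increases with $a$. By Example 1,
$$\Lambda=1+\frac1\pi\log\frac{|e^{j\theta_0}-\rho|}{1-\rho}.$$

### 4.1 The Exact Loss Below the Threshold

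**Definition 3 (Penalized Line Budget).** For $\gamma>0$, let
$$\Lambda_\gamma=\sup\sum_l\left(\langle\psi_lp_{a_l}\rangle-\frac\gamma2\langle|\mathcal D\psi_l|\rangle\right).$$
The supremum is over finite families of poles $a_l\in K$ and smooth periodic functions $\psi_l\ge0$ with $\sum_l\psi_l=1$.

**Theorem 3.** For fixed $m$ and every $\gamma>0$,
$$\lim_{n\to\infty}\frac{N_n(e^{-\gamma n})}{mn}=\Lambda_\gamma.$$
Consequently, for $1<\alpha<\Lambda$, the best efficiency with at most $\alpha mn$ lines is $e^{-(\gamma+o(1))n}$, where $\gamma$ is the unique solution of $\Lambda_\gamma=\alpha$.

At the classical number of lines, the exponent has a closed form.

**Corollary 1.** Let $m=1$, let the benchmark be white noise, and let $\{-\rho,\rho\}\subseteq K\subseteq\{|a|\le\rho\}$. If $n+1\le N\le n+o(n)$, then the supremum of $E_n(u)$ over inputs with at most $N$ lines is
$$\left(\frac{1-\rho}{1+\rho}\right)^{2n+o(n)}.$$

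**Remark 1.** Suppose $m=1$ and the characteristic polynomial $\chi$ is known. The Gauss rule for $\nu/|\chi|^2$ then reproduces $\Gamma_\nu$ exactly with $\lceil(n+1)/2\rceil$ sinusoids, which is the number used in [1]. The loss in Corollary 1 is thus entirely the cost of not knowing the poles. It does not contradict the bounds of [1], which are expressed through $\|\bar\Phi^{-1}\|$.

## 5. Consequences for Parameter Estimation

Let $\eta_k$ be i.i.d. $\mathcal N(0,\sigma^2I)$, and first take $w_k=0$. By the standard central limit theorem for least squares [22], each row of the error in $[A\ B]$, scaled by $\sqrt T$, has limiting covariance
$$\sigma^2\left(\Gamma+\sigma^2\operatorname{diag}\Big(\sum_{k\ge0}A^k(A^k)^\top,\,0\Big)\right)^{-1}.\tag{5}$$
Here $\Gamma=\bar\Phi\bar\Phi^*$ for spectral lines and $\Gamma=\Gamma_\nu$ for Gaussian noise. Above the threshold, the two covariances therefore agree within factors $(1\pm\varepsilon)^{-1}$, for every plant and every $\sigma$.

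**Remark 2.** Suppose $w_k$ is the output of a linear filter of order $n_w$, driven by $u_k$, with poles in $K$. The transfer function from $u$ to any linear combination of $(\phi,w)$ is then a test function of order at most $n+n_w$. Theorem 1(a), applied with this order, matches the input's contribution to the joint second moment of $(\phi,w)$. In particular, if $\nu$ has been shaped to spare the unmodeled dynamics, the lines spare them equally well, up to the factor $1+\varepsilon$.

### 5.1 Lower Bound on Estimation with Too Few Lines

**Theorem 4.** Let the benchmark be white noise, fix $m$ and $\alpha<\Lambda$, and let $x_0=0$ and $w_k=0$. There is $c=c(K,m,\alpha)>0$ such that the following holds for all large $n$. For every input with at most $\alpha mn$ lines, there is an input-normal plant $\Theta=[A\ B]$ in $\mathcal S_n$ such that, for all $\sigma>0$ and $T\ge1$, some $\Theta'$ at distance
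$$\|\Theta'-\Theta\|=\Delta:=\frac{c\,\sigma}{\sqrt{T(e^{-cn}+n\sigma^2)+n^4}}$$
cannot be reliably distinguished from $\Theta$. Precisely, every estimator based on $x_0,\dots,x_T$ errs by at least $\Delta/2$ with probability at least $1/4$ under one of the two systems.

This is a local bound, and $\Theta'$ need not have its poles in $K$. By (5), white noise on the same plant gives an error of order at most $\sigma\sqrt{n/T}$ as $T\to\infty$. The lines therefore lose a factor of order at least $\min\{e^{c'n},1/(n\sigma)\}$ for some $c'>0$.

The second term appears because process noise supplies excitation of its own. Below the threshold, raising the signal-to-noise ratio cannot bring the long-run error under order $1/\sqrt{nT}$ until that ratio is exponentially large.

## 6. Conclusions

Spectral lines can replace noise on an unknown plant, and the number required is $\Lambda mn$ to leading order. The envelope $p_K$ gives both this number and the placement of the lines. A penalized form of the same envelope gives the exact exponential cost of using fewer.

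These are worst-case results for inputs fixed in advance, and our hard plants have repeated poles. We have not determined how many lines an adaptive experiment needs, or whether the $n^{1/3}$ window is optimal.

# Appendix

**Organization of the appendix.** Appendix A proves Lemma 1 and two auxiliary estimates. Appendices B and C contain the two main tools, a quadrature lemma and a counting lemma. Appendices D to F deduce the theorems.

## A. Auxiliary Results

**Proof of Lemma 1.** For a plant in $\mathcal S_n$ and a real vector $v$, the row $f=v^\top H$ is a real test function with denominator $\det(zI-A)$. It satisfies
$$v^\top\bar\Phi\bar\Phi^*v=\|f\|_u^2,\qquad v^\top\Gamma_\nu v=\|f\|_\nu^2.$$
Both matrices are real, because the lines are closed under conjugation and $\nu$ is even.

Conversely, a minimal realization writes any nonconstant real test function as $v^\top H$ for a plant in $\mathcal S_n$. A constant has this form for every plant. Finally, if $f=f_1+jf_2$ with $f_1,f_2$ real, conjugate symmetry gives $\|f\|^2=\|f_1\|^2+\|f_2\|^2$ for both quadratic forms. ∎

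**Lemma 2.** Every test function satisfies $\max_{\theta\in\mathcal F}\|f(e^{j\theta})\|^2\le Cn^3\|f\|_\nu^2$.

*Proof.* With $X=\cos\theta$, write
$$\|f(e^{j\theta})\|^2+\|f(e^{-j\theta})\|^2=R(X)/Q(X),\qquad Q(X)=\prod_l(1-2a_lX+a_l^2).$$
On $[-1,1]$, $R$ is a nonnegative polynomial of degree at most $n$, and $|Q'/Q|\le Cn$.

Each point of $[\beta_0-\beta_1,\beta_0+\beta_1]$ lies in a subinterval $I$ of length $2\beta_1/n$, on which $Q$ varies by a bounded factor. Markov's inequality gives $|R'|\le2n^2|I|^{-1}\max_IR$ on $I$. So $R\ge\frac12\max_IR$ on a subinterval of length $|I|/(4n^2)$, and
$$\max_I R/Q\le Cn^3\int_I(R/Q)\,dX.$$
The claim follows from $|dX|\le|d\theta|$ and Assumption 1. ∎

**Lemma 3.** For each integer $q\ge3$, there are poles $a_1,\dots,a_q\in K$ and a smooth partition of unity $\psi_1,\dots,\psi_q$ such that
$$\sum_l\langle\psi_lp_{a_l}\rangle\ge\Lambda-Cq^{-2},\qquad\langle|\mathcal D\psi_l|\rangle\le C,\qquad\|\mathcal D\psi_l\|_\infty\le Cq.$$

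*Proof.* Fix a smooth $\psi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. Put $h=2\pi/q$, and let $\psi_l$ be the $2\pi$-periodization of $\psi(t/h-l)$. Then $\langle\psi_l\rangle=1/q$.

Let $g$ be the image of $\psi$ under the multiplier $|\xi|$ on $\mathbb R$. It is the Hilbert transform of $\psi'$, which has integral zero, so $|g(t)|\le C/(1+t^2)$. By Poisson summation, $\mathcal D\psi_l$ is the periodization of $h^{-1}g(t/h-l)$. This gives the last two bounds.

Choose $a_l$ with $p_{a_l}(lh)=p_K(lh)$, and put $e_l=p_K-p_{a_l}\ge0$. Let $C_0=\max_{a\in K}\|p_a''\|_\infty$. The function $e_l(t)+C_0(t-lh)^2$ is a maximum of convex functions, so it is convex. For $|t-lh|\le h$, this gives
$$\begin{aligned}e_l(t)&\le e_l(lh+h)+e_l(lh-h)+C_0h^2\\&\le p_K(lh+h)-2p_K(lh)+p_K(lh-h)+2C_0h^2.\end{aligned}$$
The second differences of $p_K$ sum to zero over $l$. Hence $\sum_l\langle\psi_le_l\rangle\le2C_0h^2$. ∎

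## B. One Quadrature Rule for Many Denominators

Let $0<y\le1$. Call a real series $G=\sum_{k\ge0}G_k\cos kt$ *$y$-regular* if $G_k=O(e^{-2ky})$, and put
$$\mathcal D_yG=\sum_kG_k\frac{\sinh ky}{y}\cos kt.$$
By (3), there is $y_0\in(0,1]$ such that, for $y\le y_0$, every $L_a$ is $y$-regular and
$$\|\mathcal D_yL_a-\mathcal DL_a\|_\infty\le C_1y^2\qquad(a\in K).\tag{6}$$

Given a $y$-regular $W$ and an integer $M\ge1$, define $\mu_{W,M}$ by requiring that $e^{-W}\mu_{W,M}$ be the $M$-point Gauss rule for $e^{-W}\nu$ in the variable $\cos t$. This positive measure has $M$ atoms in $(0,\pi)$. It agrees with $\nu$ on $Se^{-W}$ for every cosine polynomial $S$ of degree at most $2M-1$.

**Lemma 4 (Quadrature).** Let $V$ be $y$-regular, let $r\ge0$ be an integer, and suppose that
$$(2M-1-\mathcal D_yW)-(r-\mathcal D_yV)\ge\kappa>0\quad\text{everywhere}.\tag{7}$$
If $\epsilon:=12e^{-\kappa y}/y\le1$, then every nonnegative cosine polynomial $R$ of degree at most $r$ satisfies
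$$\left|\int Re^{-V}d\mu_{W,M}-\int Re^{-V}d\nu\right|\le\epsilon\int Re^{-V}d\nu.$$

*Proof.* Put $G=W-V$ and $d=2M-1-r$. Averaging (7) shows that $d>0$. We will approximate $e^G$, in relative error, by a cosine polynomial of degree at most $d$.

Define
$$\mathcal G(z)=\sum_kG_kz^k,\qquad Z(z)=z^d\exp\tfrac12\big(\mathcal G(1/z)-\mathcal G(z)\big).$$
The function $Z$ is analytic near the annulus $e^{-y}\le|z|\le1$ and has modulus one on the unit circle. On the inner circle,
$$\log|Z(e^{-y+jt})|=-y\big(d-\mathcal D_yG(t)\big).$$
So $|Z|\le\eta:=e^{-\kappa y}\le y/12$ there.

Let $h$ be analytic in the unit disc and continuous on its closure. Let $c_l$ be the Laurent coefficients of $Z-Z^2h$, and set
$$\mathcal Th=\sum_{l\ge1}c_{-l}^*z^l.$$
Cauchy's estimate on the inner circle, together with $\sum_{l\ge1}e^{-ly}\le1/y$, gives
$$\|\mathcal T0\|_\infty\le\eta/y,\qquad\|\mathcal Th_1-\mathcal Th_2\|_\infty\le(\eta^2/y)\|h_1-h_2\|_\infty.$$
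Since $\eta^2/y\le1/2$, the map $\mathcal T$ has a fixed point $h$ with $\|h\|_\infty\le2\eta/y$.

On the unit circle, put $g=1-2\Re(Zh)$. Then $|g-1|\le\epsilon/3$. The function $Zg=Z-Z^2h-h^*$ has no negative Fourier coefficients, because $h=\mathcal Th$. The same is then true of
$$z^dge^G=(Zg)e^{\mathcal G}.$$
Since $ge^G$ is real, it is a trigonometric polynomial of degree at most $d$. Its even part $S$ satisfies $|Se^{-G}-1|\le\epsilon/3$.

The two measures agree on $RSe^{-W}$, and this function is within a factor $1\pm\epsilon/3$ of $Re^{-V}$ everywhere. The ratio of the two integrals in the statement therefore lies between $\frac{1-\epsilon/3}{1+\epsilon/3}\ge1-\epsilon$ and $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$. ∎

**From a rule to an input.** Let $\mu=\sum_{i=1}^M\mu_i\delta_{t_i}$ be a probability measure on $(0,\pi)$, and let $\theta_i\in(0,\pi)$ be the frequency with band angle $t_i$. Feed channel $l$ with
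$$\sum_i\sqrt{2\mu_i}\cos(\theta_{i,l}k),\tag{8}$$
where the $\theta_{i,l}$ are distinct and close to $\theta_i$. This input has $2Mm$ lines and power $m$.

For fixed $n$, the real test functions with $\|f\|_\nu=1$ have bounded coefficients and denominators bounded away from zero on the circle. They are therefore equicontinuous. Hence $\|f\|_u^2\to\int\|f\|^2d\mu$, uniformly over these functions, as $\theta_{i,l}\to\theta_i$. In other words, $\mu$ can be realized by an input with arbitrarily small additional error.

## C. Counting the Lines

**Lemma 5 (Counting).** Suppose $E=E_n(u)>0$. For every $a\in K$ and every smooth periodic $\psi\ge0$,
$$\int\psi\,d\lambda_u\ge(n-1)\langle\psi p_a\rangle-\frac12\Big(\log\frac1E+C\log(mn)\Big)\langle|\mathcal D\psi|\rangle-\frac{C}{n^3}\|\mathcal D\psi\|_\infty.$$

*Proof.* Put $r=2\lfloor n/2\rfloor$ and $\chi=((z-a)(z-a^*))^{r/2}$. The test functions with denominator $\chi$ form a space $\mathcal R$ of dimension $m(r+1)$. Write $z_i=e^{j\theta_i}$ and $b_i=\bar u_i/\|\bar u_i\|$.

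*Step 1: a Fekete subset.* Since $E>0$, Lemma 1 shows that the functionals $f\mapsto f(z_i)b_i$ span the dual of $\mathcal R$. Choose a set $S$ of $m(r+1)$ of them whose determinant has maximal modulus. Let $(\ell_i)_{i\in S}$ be the dual basis of $\mathcal R$.

By Cramer's rule, $|\ell_i(z_k)b_k|\le1$ for every line $k$. Thus $\|\ell_i\|_u^2\le m$. Lemmas 1 and 2 give
$$\max_{\theta\in\mathcal F}\|\ell_i(e^{j\theta})\|^2\le Cmn^3/E.\tag{9}$$

*Step 2: a determinant identity.* Interpolation on $S$ is uniquely solvable. So there is a monic $m\times m$ matrix polynomial $\Omega$ of degree $r+1$ with $\Omega(z_i)b_i=0$ for all $i\in S$. Its determinant is monic of degree $|S|$ and vanishes at the distinct points $z_i$. Hence $\det\Omega=\prod_{i\in S}(z-z_i)$.

For $\zeta$ on the unit circle and different from these points, define
$$Y(z)=I-(z-\zeta)\sum_{i\in S}\frac{b_i\,\ell_i(z)}{z_i-\zeta}.$$
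Then $\chi Y$ is a matrix polynomial of degree at most $r+1$, and $Y(z_i)b_i=0$ for $i\in S$. By uniqueness of interpolation, $\chi Y$ equals its coefficient of $z^{r+1}$ times $\Omega$. Since $Y(\zeta)=I$, we obtain
$$\det Y(z)=\frac{\omega(z)}{\omega(\zeta)},\qquad\omega(z):=\frac{\prod_{i\in S}(z-z_i)}{\chi(z)^m}.\tag{10}$$

*Step 3: the potential is nearly constant.* For $z=e^{j\theta}$, we have $|z-z_i||z^*-z_i|=2|\cos\theta-\cos\theta_i|$. By (2), on the band $\log|\omega(z)\omega(z^*)|$ equals a constant plus
$$U(t)=\sum_{i\in S}\log|\cos t-\cos t_i|-mrL_a(t).$$

Put $\xi(t)=\min_{i\in S}|\cos t-\cos t_i|$, and let $\zeta$ have band angle $t$ with $\xi(t)>0$. Then $|z_i-\zeta|\ge\beta_1\xi(t)$. By (9), for all $z$ in the band,
$$\|Y(z)\|^2\le\frac{C(mn)^5}{E\,\xi(t)^2}.$$
Apply (10) to $(z,\zeta)$ and to $(z^*,\zeta^*)$, use $|\det Y|\le\|Y\|^m$, and maximize over $z$. This gives
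$$0\le\max U-U(t)\le m\log\frac{C(mn)^5}{E\,\xi(t)^2}.$$

Set $\delta=(mn)^{-8}$ and $\tau=\log\frac{C(mn)^5}{E\delta^2}$. We can then write $\max U-U=U_1+U_2$, where
$$0\le U_1\le m\tau,\qquad0\le U_2\le2m\sum_{i\in S}\log^+\frac{\delta}{|\cos t-\cos t_i|}.$$
The set where $|\cos t-\cos t_i|\le s$ has measure at most $C\sqrt s$. Hence $\langle U_2\rangle\le Cm|S|\sqrt\delta\le Cmn^{-3}$. Since $\mathcal D\psi$ has mean zero, we may subtract $m\tau/2$ from $U_1$, and so
$$|\langle U\,\mathcal D\psi\rangle|\le\frac{m\tau}2\langle|\mathcal D\psi|\rangle+\frac{Cm}{n^3}\|\mathcal D\psi\|_\infty.\tag{11}$$

*Step 4: from the potential to the count.* In $L^2$ we have
$$\log|\cos t-\cos t_i|=-\log2-2\sum_{k\ge1}\frac{\cos kt_i\cos kt}{k}.$$
Pairing this with $\mathcal D\psi$ gives $\langle\psi\rangle-\frac12(\psi(t_i)+\psi(-t_i))$. Together with (4) and $|S|=m(r+1)$, this yields
$$\sum_{i\in S}\frac{\psi(t_i)+\psi(-t_i)}2=m\langle\psi\rangle+mr\langle\psi p_a\rangle-\langle U\,\mathcal D\psi\rangle.$$
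The left side is at most $m\int\psi\,d\lambda_u$, and $r\ge n-1$. Now apply (11). ∎

## D. Proofs of Theorems 1 and 2

**Theorem 1(a).** By enlarging $C$, we may assume $s\ge16$. Choose a cosine polynomial $\varrho\ge p_K$ with $\langle\varrho\rangle\le\Lambda+1/n$. Put
$$M=\left\lfloor\frac{\Lambda n+s}2\right\rfloor,\qquad y=c_0\sqrt{s/n},\qquad c_0=\min\{y_0,(4C_1)^{-1/2}\}.$$
Let $W$ be a cosine polynomial with
$$\mathcal D_yW=n(\langle\varrho\rangle-\varrho).\tag{12}$$
Then $2M-1-\mathcal D_yW\ge n\varrho+s-4$.

Let $f$ be a real test function whose denominator has roots $a_1,\dots,a_r$. By (2), $\|f\|^2=Re^{-V}$ on the band, where $V=\sum_lL_{a_l}$ and $R\ge0$ is a cosine polynomial of degree at most $r$. By (4) and (6),
$$r-\mathcal D_yV\le n\varrho+C_1ny^2\le n\varrho+s/4.$$
So (7) holds with $\kappa=s/2$. By Lemma 4, the measure $\mu_{W,M}$ integrates every such $\|f\|^2$ with relative error at most
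$$\frac{12\sqrt n}{c_0}\exp\left(-\frac{c_0s^{3/2}}{2\sqrt n}\right),$$
which is at most $\varepsilon/8$ for suitable $c,C$.

Constants are test functions, so the mass of $\mu_{W,M}$ is within $\varepsilon/8$ of $1$. After normalizing it to mass $1$, the relative error is at most $\varepsilon/2$. Realize the normalized rule by (8) and apply Lemma 1. ∎

**Theorem 1(b).** We may assume $E=E_n(u)>0$. Sum Lemma 5 over the partition in Lemma 3. Since $\lambda_u$ has mass $N/m\le\Lambda n-s$, and $\log(mn/E)\ge\log2$, we get
$$s\le C_2nq^{-2}+Cq\log(mn/E)+Cq^2n^{-3}.$$
Take $q=\max\{3,\lceil\sqrt{2C_2n/s}\rceil\}$, so that $q\le C\sqrt{n/s}$. The first term is at most $s/2$, and the last is bounded by a constant. Thus $s\le C\sqrt{n/s}\,\log(mn/E)$, which is the claim. ∎

**Theorem 2.** Let $\lambda$ be a weak limit point of $\lambda_{u^{(n)}}/n$. Its mass is at most $\Lambda$. Dividing Lemma 5 by $n$ shows that $\lambda\ge p_a\,dt/2\pi$ for every $a\in K$. Taking a countable dense set of poles gives $\lambda\ge p_K\,dt/2\pi$. The right side has mass $\Lambda$, so equality holds. ∎

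## E. Proofs of Theorem 3 and Corollary 1

The function $\gamma\mapsto\Lambda_\gamma$ is convex and nonincreasing, with values in $[1,\Lambda]$. In particular, it is continuous on $(0,\infty)$. By Lemma 3, it tends to $\Lambda$ as $\gamma\to0$. It equals $1$ once $\gamma\ge\max_a(\max L_a-\min L_a)$, because $\langle\psi p_a\rangle=\langle\psi\rangle-\langle L_a\mathcal D\psi\rangle$. It is therefore strictly decreasing while it exceeds $1$, and the second assertion of Theorem 3 follows from the first.

Summing Lemma 5 over any fixed partition of unity gives
$$\liminf_{n\to\infty} N_n(e^{-\gamma n})/(mn)\ge\Lambda_\gamma.$$
For the reverse inequality, we use a dual description of $\Lambda_\gamma$.

**Lemma 6.** For $a_1,\dots,a_q\in K$ and $\epsilon>0$, there are cosine polynomials $0\le v_l\le\gamma$ such that
$$\left\langle\max_l(p_{a_l}-\mathcal Dv_l)\right\rangle\le\Lambda_\gamma+\epsilon.$$

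*Proof.* Let $v$ range over tuples of trigonometric polynomials with values in $[0,\gamma]$. Let $\psi$ range over measurable partitions of unity, which form a weak-star compact convex subset of $(L^\infty)^q$. The function
$$J(v,\psi)=\sum_l\langle\psi_l(p_{a_l}-\mathcal Dv_l)\rangle$$
is affine and continuous in each argument, using the $C^2$ norm for $v$. For such a function on two convex sets, one of them compact, Sion's theorem [23] allows the infimum and maximum to be exchanged. Hence
$$\inf_v\left\langle\max_l(p_{a_l}-\mathcal Dv_l)\right\rangle=\inf_v\max_\psi J=\max_\psi\inf_vJ.$$

Fix $\psi$, and let $F_k$ be the Fejér kernel. The functions $\psi_l^k=F_k*\psi_l$ form a smooth partition of unity. The choice $v_l=\gamma F_k*\mathbf 1\{\mathcal D\psi_l^k>0\}$ gives $\langle\psi_l\mathcal Dv_l\rangle=\frac\gamma2\langle|\mathcal D\psi_l^k|\rangle$. Therefore
$$\inf_vJ(v,\psi)\le\Lambda_\gamma+\sum_l\langle(\psi_l-\psi_l^k)p_{a_l}\rangle,$$
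and the last sum tends to zero as $k\to\infty$. Finally, since the $p_{a_l}$ are even, convexity allows each $v_l$ to be replaced by its even part. ∎

**Upper bound in Theorem 3.** Fix $0<\gamma'<\gamma$ and $\epsilon>0$. Apply Lemma 6 with $\gamma'$ to a finite $\epsilon$-net of $\{p_a:a\in K\}$ in the uniform norm. This assigns to each $a\in K$ one of finitely many cosine polynomials $0\le v_a\le\gamma'$. It also gives a cosine polynomial $\varrho$ with
$$p_a-\mathcal Dv_a\le\varrho+\epsilon,\qquad\langle\varrho\rangle\le\Lambda_{\gamma'}+2\epsilon.$$
By (6) and $p_a>0$, we can fix a small $y$, independent of $n$, such that for all $a\in K$,
$$1-\mathcal D_y(L_a+v_a)\le\varrho+2\epsilon,\qquad-\mathcal D_yv_a\le\varrho+2\epsilon.$$
Define $W$ by (12), and put $M=\lceil(n(\Lambda_{\gamma'}+5\epsilon)+1)/2\rceil$ and $\mu=\mu_{W,M}$. Then $2M-1-\mathcal D_yW\ge n\varrho+3\epsilon n$.

Let $f=P/\chi$ be a real test function, and let $a_1,\dots,a_r$ be the roots of $\chi$. Add arbitrary points $a_{r+1},\dots,a_n\in K$, and set
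$$v=\sum_{l\le n}v_{a_l}\in[0,\gamma'n],\qquad V=v+\sum_{l\le r}L_{a_l}.$$
Then $r-\mathcal D_yV\le n\varrho+2\epsilon n$, so (7) holds with $\kappa=\epsilon n$. For large $n$, Lemma 4 has relative error at most $1/2$. Applying it first with $R=\|P\|^2$ and then with $R=|\chi|^2$ gives
$$e^{-\gamma'n}\|f\|_\nu^2\le\int\|f\|^2e^{-v}d\nu\le2\int\|f\|^2e^{-v}d\mu\le3\max_{\operatorname{supp}\mu}\|f\|^2.$$

Now give the $M$ atoms equal weights and realize this rule by (8). For large $n$, the resulting input has efficiency at least $e^{-\gamma'n}/(4M)\ge e^{-\gamma n}$. Hence
$$\limsup_{n\to\infty} N_n(e^{-\gamma n})/(mn)\le\Lambda_{\gamma'}+5\epsilon.$$
Let $\epsilon\to0$ and $\gamma'\to\gamma$. ∎

**Corollary 1.** Put $\gamma_*=2\log\frac{1+\rho}{1-\rho}$. Lines of amplitude $(n+1)^{-1/2}$ at the $(n+1)$th roots of unity integrate $|P|^2$ exactly when $\deg P\le n$. Since $(1-\rho)^r\le|\chi|\le(1+\rho)^r$ on the circle, their efficiency is at least $e^{-\gamma_*n}$.

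By Theorem 3, it remains to show that $\Lambda_\gamma>1$ for $0<\gamma<\gamma_*$. Let $g$ be a trigonometric polynomial with $\mathcal Dg=F_k(t)-F_k(t-\pi)$. For small $\epsilon>0$, use the partition $\frac12\pm\epsilon g$ with the poles $\pm\rho$. By (4) and $\langle|\mathcal Dg|\rangle\le2$,
$$\Lambda_\gamma\ge1+\epsilon\left(\langle(L_{-\rho}-L_\rho)\mathcal Dg\rangle-2\gamma\right).$$
The function $L_{-\rho}-L_\rho$ equals $\gamma_*$ at $0$ and $-\gamma_*$ at $\pi$. The expression in parentheses therefore tends to $2(\gamma_*-\gamma)>0$ as $k\to\infty$. ∎

## F. Proof of Theorem 4

Constants here may also depend on $m$ and $\alpha$. By Theorem 1(b), for large $n$ there are an input-normal plant in $\mathcal S_n$ and a real unit vector $v$ with $\|v^\top\bar\Phi\|^2\le e^{-cn}$.

Input normality gives $\|A\|\le1$. The strictly triangular part of the Schur form of $A$ then has norm at most $2$. Fix $\rho_1$ with $\max_{a\in K}|a|<\rho_1<1$. The finite Neumann series gives $\|(zI-A)^{-1}\|\le C^n$ on $|z|=\rho_1$. By Cauchy's formula,
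$$\|A^k\|\le\min\{1,C^n\rho_1^k\},\qquad\text{and so}\qquad\sum_{k\ge0}\|A^k\|\le Cn.$$

Let $x_k^s$ and $\phi_k^s$ be the noiseless steady-state responses to $u$. By Cauchy–Schwarz,
$$|v^\top\phi_k^s|^2\le Ne^{-cn},\qquad\|x_0^s\|^2\le(Cn)^2Nm\le Cn^3.$$
The state is $x_k=x_k^s-A^kx_0^s+\xi_k$, where $\xi_k$ is centered with covariance at most $Cn\sigma^2I$. After decreasing $c$, it follows that
$$\sum_{k<T}\mathbb E(v^\top\phi_k)^2\le C\left(T(e^{-cn}+n\sigma^2)+n^4\right).$$

Let $\Theta'=\Theta+\Delta e_1v^\top$, where $e_1$ is the first coordinate vector. By the chain rule, the Kullback–Leibler divergence between the two trajectory laws is
$$\frac{\Delta^2}{2\sigma^2}\sum_{k<T}\mathbb E_\Theta(v^\top\phi_k)^2.$$
This is at most $1/2$ when the constant in $\Delta$ is small enough. By Pinsker's inequality, the total variation distance is then at most $1/2$. The events $\|\hat\Theta-\Theta\|<\Delta/2$ and $\|\hat\Theta-\Theta'\|<\Delta/2$ are disjoint. The two error probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
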